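# A Short Convergence Proof for the Method of Centers in Convex Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the minimization of a linear function over a bounded set with nonempty interior, described by $m$ convex constraints with $\alpha$-self-concordant logarithmic barriers. Jarre proved that the short-step method of centers, started near the path of centers, stays near it and halves the optimality gap in $O(\sqrt{\alpha m})$ Newton steps. We give a short, self-contained proof for the same algorithm, step size and starting condition, with a slightly better rate constant. Self-concordance is used only through two Taylor bounds along a line. The proof needs no estimate for trilinear forms, no comparison of Hessian matrices at different points, no quadratic convergence, and no exact center.

**Key words:** convex program, method of centers, Newton's method, self-concordance

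## INTRODUCTION

The method of centers goes back to Huard [8] and was developed for linear programs by Sonnevend [15] and Renegar [13]. Using the self-concordance condition of Nesterov and Nemirovskii [12], Jarre [9, Sections 2.4–2.5] proved its convergence for a large class of convex programs. His proof has four main ingredients:

1. a norm estimate for symmetric trilinear forms, which bounds mixed third derivatives;
2. a comparison of the Hessian matrices at neighboring points;
3. quadratic convergence of Newton's method;
4. bounds on the distance to the exact center and on the optimality gap at that center.

The shortest treatments known to us concern the closely related barrier method and also rest on quadratic convergence; see [11, 14] and, recently, [2, 3]. In [14] the second ingredient is taken as the definition of self-concordance, which moves the work into the proof that the definitions agree. As Hirai, Nieuwboer and Walter [7, Section 1.1] point out, mixed derivatives enter because two directions are involved, those of the current and of the next Newton step.

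The proof below uses none of the four ingredients. We view the Newton step of the method of centers as a Newton step for the barrier plus a suitable linear function. Two Taylor bounds show that the new iterate nearly minimizes this auxiliary function. This single inequality, (3.4), gives both the proximity to the next center and the bound on the gap.

Several of the tools are known. The Taylor bounds and their relation to the length of the Newton step are standard [11, 12], and our derivation along lines follows [1, Section 9.6]. Vaidya [16] measured proximity to the center of a polytope by function values. In linear programming it is also well known that other interior-point directions are barrier directions for a suitable parameter [4, 6]. Our contribution is to combine these tools so that they control the full Newton step with Jarre's constants. We have not seen this argument elsewhere.

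## 1. PROBLEM AND CONDITIONS

We wish to compute

$$\lambda^*:=\inf\{c^Tx\mid x\in P\},\qquad P:=\{x\in\mathbb R^n\mid f_i(x)\le 0,\ 1\le i\le m\},$$

where the $f_i$ are convex and the interior $P^\circ$ of $P$ is nonempty and bounded. The objective is linear, as in [9, Section 1.2]. Derivatives $D\Phi(x)$ are row vectors, and $\|u\|_H:=(u^THu)^{1/2}$.

### 1.1. Self-Concordance

**Definition.** A convex $C^3$ function $\Phi$ on an open convex set $Q$ is *$\alpha$-self-concordant* if

$$|D^3\Phi(x)[u,u,u]|\le 2\sqrt\alpha\,\bigl(D^2\Phi(x)[u,u]\bigr)^{3/2}\qquad(x\in Q,\ u\in\mathbb R^n).\tag{1.1}$$

It is *strongly* $\alpha$-self-concordant if it also tends to infinity at every boundary point of $Q$. We call $\Phi$ *standard* if it is strongly $1$-self-concordant and $Q$ is nonempty and bounded.

### 1.2. Assumptions

Our assumptions are those of [9]. Each $\varphi_i:=-\ln(-f_i)$ is defined and $\alpha$-self-concordant on $P^\circ$, and $\varphi:=\sum_i\varphi_i$ tends to infinity at the boundary of $P^\circ$. As in [9, Section 2.1], the common parameter is chosen with $\alpha\ge 1/m$.

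## 2. PROPERTIES AND THE METHOD

### 2.1. The Barrier Functions

For $\lambda>\lambda^*$ let

$$\varphi(x,\lambda):=\varphi(x)-m\ln(\lambda-c^Tx)\quad\text{on}\quad P^\circ(\lambda):=\{x\in P^\circ\mid c^Tx<\lambda\}.$$

Its Hessian with respect to $x$ is denoted by $H(x,\lambda)$, and its Newton step by $h(x,\lambda):=-H(x,\lambda)^{-1}D\varphi(x,\lambda)^T$. It is convenient to rescale:

$$\nu:=\alpha m\ge1,\qquad B:=\alpha\varphi,\qquad F_\lambda(x):=\alpha\varphi(x,\lambda)=B(x)-\nu\ln(\lambda-c^Tx).$$

This leaves the Newton step unchanged and multiplies its length in the Hessian norm by $\sqrt\alpha$.

**Remark 1.** The function $F_\lambda$ is standard on $P^\circ(\lambda)$. For every real $\mu$, the function $B(x)+\mu c^Tx$ is standard on $P^\circ$.

**Proof:** The functions $\alpha\varphi_i$, $\mu c^Tx$ and, since $\nu\ge1$, $-\nu\ln(\lambda-c^Tx)$ satisfy (1.1) with parameter $1$. So do their sums, because $\sum t_i^{3/2}\le(\sum t_i)^{3/2}$ for $t_i\ge0$. All terms are bounded below on the bounded domain. At each boundary point, $B$ or the logarithmic term tends to infinity. ∎

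### 2.2. Bounds Along a Line

Throughout, $\kappa:=11/18$.

**Lemma 1.** Let $\Phi$ be standard on $Q$, let $x\in Q$ and $u\in\mathbb R^n$, and put $r:=\|u\|_{D^2\Phi(x)}$.

(a) If $r\le\frac14$, then $x+u\in Q$ and $\Phi(x+u)\le\Phi(x)+D\Phi(x)u+\kappa r^2$.

(b) If $x+u\in Q$ and $0\le\beta\le\frac14$, then $\Phi(x+u)\ge\Phi(x)+D\Phi(x)u+\beta r-\kappa\beta^2$.

**Proof:** See Appendix. ∎

Since $Q$ contains no line, (a) shows that $D^2\Phi(x)$ is positive definite. Newton steps are therefore well defined.

### 2.3. Newton's Method

**Lemma 2.** Let $\Phi$ be standard on $Q$, let $h$ be its Newton step at $x\in Q$, and put $\delta:=\|h\|_{D^2\Phi(x)}$.

(a) If $\delta\le\frac14$, then $x+h\in Q$ and $\Phi(x+h)-\inf\Phi\le\frac29\delta^2$.

(b) If $\Phi(x)-\inf\Phi<\frac7{288}$, then $\delta<\frac14$.

**Proof:** See Appendix. ∎

### 2.4. Short-Step Algorithm

This is the algorithm of [9, Section 2.4]. Its input is an accuracy $\epsilon>0$, a point $y_0\in P^\circ$ and a number $\lambda_0>c^Ty_0$ with

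$$\|h(y_0,\lambda_0)\|_{H(y_0,\lambda_0)}\le\frac1{4\sqrt\alpha}.\tag{2.1}$$

**Algorithm.** Put $\sigma:=1/(8\sqrt{\alpha m})$. For $k=0,1,2,\dots$:

1. $y_{k+1}:=y_k+h(y_k,\lambda_k)$.
2. If $\lambda_k-c^Ty_{k+1}\le\epsilon/2$, return $y_{k+1}$.
3. $\lambda_{k+1}:=\lambda_k-\sigma(\lambda_k-c^Ty_{k+1})$.

### 2.5. Convergence Analysis

**Theorem.** Assume the conditions of Section 1 and (2.1). Then steps 1 and 3 are well defined for all $k\ge0$, with $y_{k+1}\in P^\circ(\lambda_{k+1})$ and

$$\|h(y_{k+1},\lambda_{k+1})\|_{H(y_{k+1},\lambda_{k+1})}\le\frac1{4\sqrt\alpha},\tag{2.2}$$

$$\lambda_k-c^Ty_{k+1}\ge\tfrac34\,(c^Ty_{k+1}-\lambda^*),\tag{2.3}$$

$$\lambda_{k+1}-\lambda^*\le\bigl(1-\tfrac37\sigma\bigr)(\lambda_k-\lambda^*).\tag{2.4}$$

The algorithm returns a strictly feasible point with objective value at most $\lambda^*+\frac23\epsilon$. It stops no later than the first $k\ge0$ with

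$$k\ge\tfrac{56}3\sqrt{\alpha m}\,\ln\frac{2(\lambda_0-\lambda^*)}{\epsilon}.$$

**Proof:** See Appendix. ∎

The statement in [9, Section 2.5] has the same bound (2.2), with $17/23$ in place of $3/4$ and $0.4$ in place of $3/7$. It is thus implied by the Theorem.

### 2.6. Extensions

The following remarks are not needed for the Theorem. They are proved in Subsection 3.3.

**Remark 2 (general barriers).** Let $B$ be any standard function on $P^\circ$ with $(DB(x)u)^2\le\nu D^2B(x)[u,u]$ for all $x,u$ and some $\nu\ge1$. The Theorem remains true with $\varphi:=B$, $\alpha:=1$ and $m$ replaced by $\nu$.

**Remark 3 (relative Lipschitz condition).** Let $f_i$ be convex, negative and $C^3$ on $P^\circ$. Suppose that

$$|z^T(D^2f_i(x+u)-D^2f_i(x))z|\le M\|u\|_{D^2\varphi_i(x)}\,z^TD^2f_i(x)z$$

for all $x\in P^\circ$, all $z$ and all small $u$. Then $\varphi_i$ is $(1+M/2)^2$-self-concordant. This implies [9, Lemma 1]; see [5] for related computations.

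**Remark 4 (outer ellipsoid).** If $\bar x$ minimizes $\varphi$, then $\|w-\bar x\|_{D^2\varphi(\bar x)}\le6\sqrt\alpha\,m$ for all $w\in P$. This implies [9, Lemma 3], where the constant is $16$. Optimal bounds are given in [10].

### 2.7. Concluding Remarks

The usual analysis bounds the length of the second Newton step and then adds $\frac18$, in the scaled norm, for the change of $\lambda$. Function values do not fit directly into this scheme. Even with the exact logarithmic bounds (3.2), the argument of Lemma 2 only reduces a length of $\frac14$ to about $0.169$, and $0.169+\frac18>\frac14$. The auxiliary linear term separates the barrier from the objective, so that their errors add as function values rather than as lengths. This is what preserves the constants.

We do not reprove the statements of [9] on quadratic convergence or on condition numbers. The Theorem needs neither.

## 3. APPENDIX

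Subsection 3.1 proves the two lemmas, Subsection 3.2 the Theorem, and Subsection 3.3 the additional remarks.

### 3.1. Proofs of the Lemmas

We use the scalar estimate

$$\omega(t):=-t-\ln(1-t)=\sum_{j\ge2}\frac{t^j}j\le t^2\Bigl(\frac12+\frac t{3(1-t)}\Bigr)\le\kappa t^2\qquad(0\le t\le\tfrac14).\tag{3.1}$$

#### 3.1.1. Proof of Lemma 1

Let $p(t):=\Phi(x+tu)$ for those $t\ge0$ with $x+tu\in Q$, so that $p''(0)=r^2$. By (1.1), for each $\eta>0$ the derivative of $(p''+\eta)^{-1/2}$ has modulus at most $1$. Integrating and letting $\eta\to0$ gives

$$\frac{r^2}{(1+tr)^2}\le p''(t)\le\frac{r^2}{(1-tr)^2}.$$

Two further integrations give

$$tr-\ln(1+tr)\le p(t)-p(0)-tp'(0)\le\omega(tr).\tag{3.2}$$

In both displays the upper bound requires $tr<1$.

If $r\le\frac14$, then $p$ is bounded above for $t\le1$, so the segment from $x$ to $x+u$ cannot meet the boundary of $Q$. Now (3.2) with $t=1$ and (3.1) give (a).

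For (b), the inequality $\ln\xi\le\xi-1$ with $\xi=(1-\beta)(1+r)$ reads $r-\ln(1+r)\ge\beta r-\omega(\beta)$. Apply (3.2) and (3.1) again. ∎

#### 3.1.2. Proof of Lemma 2

Since $D\Phi(x)=-h^TD^2\Phi(x)$, we have $D\Phi(x)h=-\delta^2$ and $D\Phi(x)u\ge-\delta\|u\|_{D^2\Phi(x)}$ for all $u$.

(a) Lemma 1(a) gives $x+h\in Q$ and $\Phi(x+h)\le\Phi(x)-(1-\kappa)\delta^2$. Lemma 1(b) with $\beta=\delta$ gives $\inf\Phi\ge\Phi(x)-\kappa\delta^2$. Subtract, and note that $2\kappa-1=\frac29$.

(b) If $\delta\ge\frac14$, then by Lemma 1(a) the step $h/(4\delta)$ decreases $\Phi$ by at least $\frac\delta4-\frac\kappa{16}\ge\frac7{288}$. ∎

### 3.2. Proof of the Theorem

We argue by induction. Write $y,\lambda,y^+,\lambda^+$ for $y_k,\lambda_k,y_{k+1},\lambda_{k+1}$, and put

$$h:=y^+-y,\qquad s:=\lambda-c^Ty,\qquad a:=c^Th/s,\qquad b:=\|h\|_{D^2B(y)}.$$

Since $D^2F_\lambda(y)=D^2B(y)+\nu cc^T/s^2$, the induction hypothesis says that $y\in P^\circ(\lambda)$ and

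$$b^2+\nu a^2\le\tfrac1{16}.\tag{3.3}$$

In particular $|a|\le\frac14$, so $s^+:=\lambda-c^Ty^+=(1-a)s$ is positive.

#### 3.2.1. The basic inequality

The Newton equation for $F_\lambda$ can be written as

$$D^2B(y)h+DB(y)^T+\mu c=0,\qquad\mu:=\frac{\nu(1+a)}s=\frac{\nu(1-a^2)}{s^+}.$$

Thus $h$ is also the Newton step at $y$ for $B(x)+\mu c^Tx$, and its length for this function is $b\le\frac14$. Lemma 2(a) gives $y^+\in P^\circ$ and

$$\boxed{\,B(y^+)-B(x)\le\tfrac29b^2+\mu\,c^T(x-y^+)\quad\text{for all }x\in P^\circ.\,}\tag{3.4}$$

Moreover $\lambda^+-c^Ty^+=(1-\sigma)s^+>0$, so $y^+\in P^\circ(\lambda^+)$.

#### 3.2.2. Proof of (2.2)

Define $\tau$ by $1-\tau=(1-\sigma)(1-a^2)$. For $x\in P^\circ(\lambda^+)$ let

$$z:=\frac{\lambda^+-c^Tx}{\lambda^+-c^Ty^+}>0.$$

Then $\mu c^T(x-y^+)=\nu(1-\tau)(1-z)$. Adding $\nu\ln z$ to both sides of (3.4) gives

$$F_{\lambda^+}(y^+)-F_{\lambda^+}(x)\le\tfrac29b^2+\nu\bigl[(1-\tau)(1-z)+\ln z\bigr]\le\tfrac29b^2+\nu\,\omega(\tau),$$

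because the bracket is largest at $z=1/(1-\tau)$.

From $0\le\tau\le\sigma+a^2$ and $\nu\ge1$ we get $\tau\le\sqrt\nu\,\tau\le\frac18+\nu a^2<\frac14$. Hence, by (3.1) and $\nu a^2\le\frac1{16}$,

$$\nu\,\omega(\tau)\le\kappa\bigl(\tfrac18+\nu a^2\bigr)^2\le\kappa\bigl(\tfrac1{64}+\tfrac5{16}\nu a^2\bigr)\le\tfrac\kappa{64}+\tfrac29\nu a^2.$$

Together with (3.3) this yields

$$F_{\lambda^+}(y^+)-\inf F_{\lambda^+}\le\frac29\cdot\frac1{16}+\frac\kappa{64}=\frac{27}{1152}<\frac7{288}.$$

Lemma 2(b) now gives (2.2), which closes the induction.

#### 3.2.3. Proof of (2.3)

Let $w\in P^\circ$ and $x:=\frac34y^++\frac14w$. By convexity, $-f_i(x)\ge\frac34(-f_i(y^+))$ for each $i$. With (3.1) this gives

$$B(x)-B(y^+)\le-\nu\ln\tfrac34\le\nu\bigl(\tfrac14+\tfrac\kappa{16}\bigr).\tag{3.5}$$

Inserting this $x$ in (3.4) and using $b^2\le\frac1{16}\le\frac\nu{16}$, we obtain

$$\mu\,c^T(y^+-w)\le\tfrac89b^2+\nu\bigl(1+\tfrac\kappa4\bigr)\le\tfrac{29}{24}\nu<\tfrac54\nu.$$

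Since $\mu\ge\frac{15}{16}\nu/s^+$, it follows that $c^T(y^+-w)\le\frac43s^+$. The infimum of $c^Tw$ over $P^\circ$ is $\lambda^*$, so (2.3) holds.

#### 3.2.4. Rate and termination

By (2.3), $\lambda-\lambda^*=s^++(c^Ty^+-\lambda^*)\le\frac73s^+$. Since $\lambda^+=\lambda-\sigma s^+$, this proves (2.4). Consequently

$$\lambda_k-c^Ty_{k+1}\le\lambda_k-\lambda^*\le e^{-3\sigma k/7}(\lambda_0-\lambda^*),$$

which gives the iteration bound. At termination $s^+\le\epsilon/2$, and (2.3) gives $c^Ty^+-\lambda^*\le\frac23\epsilon$. ∎

### 3.3. Proofs of Remarks 2–4

**Remark 2.** Apart from Remark 1, the individual $f_i$ were used only in (3.5). Differentiating twice shows that the hypothesis makes the positive function $\Psi:=e^{-B/\nu}$ concave. Hence $\Psi(\frac34y^++\frac14w)\ge\frac34\Psi(y^+)$, which is (3.5). ∎

**Remark 3.** Fix $x$ and $u$. Put $d_j:=D^jf_i(x)[u,\dots,u]/(-f_i(x))$ and $r:=\|u\|_{D^2\varphi_i(x)}$, so that $r^2=d_2+d_1^2$ with $d_2\ge0$. The hypothesis with $z=u$ and increment $tu$, $t\to0$, gives $|d_3|\le Mrd_2\le Mr^3$. Since $|d_1|\le r$,

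$$|D^3\varphi_i(x)[u,u,u]|=|d_3+3d_1r^2-d_1^3|\le(M+2)r^3.\qquad∎$$

**Remark 4.** By continuity it suffices to take $w\in P^\circ$. Put $r:=\|w-\bar x\|_{D^2B(\bar x)}$. Apply Lemma 1(b) with $u=(w-\bar x)/4$ and $\beta=\frac14$, and (3.5) with $\bar x$ in place of $y^+$. Since $DB(\bar x)=0$, we get $\frac{r-\kappa}{16}\le\nu(\frac14+\frac\kappa{16})$. Thus $r\le(4+2\kappa)\nu\le6\alpha m$, and division by $\sqrt\alpha$ gives the claim. ∎
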